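\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Reconfigurable multi-consensus under linear distributed control: the optimal order of the number of links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many links a network of $N$ agents needs if, by changing only the controllers, it must reach multi-consensus on every partition of the agents into at most $Q$ clusters, with mutually independent cluster values. The agents are identical controllable single-input linear systems that are not asymptotically stable. The controllers are linear and time-invariant, of any order and with any real gains, and each reads only the states of its own agent and of that agent's in-neighbors. For all $2\le Q\le N$ we prove that the minimum number of links is $\Theta(N\min\{Q,\sqrt{Q\log N}\}\log(2N/Q))$. This is $\Theta(N\log N)$ for a fixed number of clusters and $\Theta(N^{3/2}\sqrt{\log N})$ for unrestricted partitions, whereas single integrators coupled by nonnegative weights need $N(N-1)/2$ links already for two clusters. The proof rests on a necessary and sufficient graph condition for reaching a given partition with such controllers. The condition can be tested in polynomial time and may hold even if no cluster contains a link. When it holds, one controller state per agent is enough.
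\end{abstract}

\section{Introduction}
\label{sec:introduction}

For consensus, the demands on the network are well understood. Agreement is possible exactly when the digraph has a spanning tree \cite{ren}, so $N-1$ links serve $N$ agents. In multi-consensus the agents are divided into groups, and each group has to agree on a value of its own. This is the regime of a team that carries out several tasks in parallel.

The groups change when the tasks change, and it is usually easier to reprogram a controller than to install a link. In the conclusions of \cite{gf}, Gambuzza and Frasca envisage a system that is moved from one multi-consensus state to another by acting only on its protocol. We study what this requires of the network. Which partitions can be reached with a given set of links? How few links can support all partitions?

\subsection{Literature review}

With nonnegative weights, clusters have been related to external equitable partitions \cite{monaco}, to cluster spanning trees \cite{liuwong}, and to subgraphs entered through a single node \cite{ma}. In \cite{gf}, a minimum number of links is added or removed to make a prescribed partition externally equitable. The links depend on the partition, and different cells may end up with the same value, as four of the six cells do in Example~2 of that paper.

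Independent cluster values are obtained with signed inter-cluster couplings that sum to zero \cite{yuwang,xiacao,qinyu}. The criteria in those works are either algebraic tests on given weights, or sufficient conditions that rely on connections inside each cluster or on pinning. Networks with few links for one prescribed grouping are designed in \cite{cihan} and, through symmetries, in \cite{sharf}. We know of no earlier bound for a single network that must serve all partitions.

The closest characterizations come from decentralized control. Building on the theory of fixed modes \cite{wangdavison}, Roy, Saberi and Herlugson \cite{roy} characterize the stabilization of a formation by the existence of linearly independent observations, one for each agent. Lin \emph{et al.} \cite{lin} characterize the graphs on which an affine formation can be stabilized, for a generic configuration. A partition is far from generic, because all agents of a cell have the same target. We borrow the idea of independent observations from the first work, and the stabilizing diagonal scaling, which goes back to \cite{fisher,ballantine}, from the second. The multiscale random construction, the random deletion of agents and the summation over scales in Sec.~\ref{sec:networks} adapt ideas developed for superconcentrators of depth two \cite{pippenger,rt}.

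\subsection{Statement of contribution}

We consider identical controllable single-input linear agents with a non-decaying mode, and we require independent cluster values. The controllers are linear and time-invariant. They read the states of neighboring agents but do not exchange their own internal states. In this setting we prove:

\begin{enumerate}
\item a necessary and sufficient graph condition for reaching a given partition, with a design that uses one controller state per agent (Theorem~\ref{th:char});

\item that a cheapest set of links to add for a given partition can be found in polynomial time (Corollary~\ref{cor:cost});

\item our main result: the least number of links that supports every partition into at most $Q$ cells has order
\[
N\min\{Q,\sqrt{Q\log N}\}\log(2N/Q)
\]
for all $2\le Q\le N$ (Theorem~\ref{th:main});

\item that the same results hold with proportional controllers for second-order agents having one stable and one non-decaying mode (Theorem~\ref{th:second}), while single integrators with proportional controllers need at least $N\min\{Q,N-1\}/2$ links (Theorem~\ref{th:static}).
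\end{enumerate}

Sec.~\ref{sec:preliminaries} collects the tools and Sec.~\ref{sec:problem} states the two problems. They are solved in Secs.~\ref{sec:given} and~\ref{sec:networks}. Sec.~\ref{sec:proportional} treats proportional controllers, and Sec.~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Matrix analysis}

We write $\mathrm{I}$ for an identity matrix, $\mathbf{1}$ for the all-ones vector and $e_j$ for a standard basis vector. Logarithms are natural unless a base is shown. We use three classical results.

\begin{lemma}[\cite{fisher,ballantine}]
\label{lem:ff}
If all leading principal minors of a real square matrix $\mathrm{M}$ are nonzero, there is a real diagonal matrix $\mathrm{D}$ such that $-\mathrm{DM}$ is Hurwitz.
\end{lemma}

\begin{lemma}[Chapter 2 of \cite{kko}]
\label{lem:sp}
If $\mathrm{A}_{22}$ and $\mathrm{A}_{11}-\mathrm{A}_{12}\mathrm{A}_{22}^{-1}\mathrm{A}_{21}$ are Hurwitz, then the system $\dot x=\mathrm{A}_{11}x+\mathrm{A}_{12}z$, $\varepsilon\dot z=\mathrm{A}_{21}x+\mathrm{A}_{22}z$ is exponentially stable for all small $\varepsilon>0$.
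\end{lemma}

\begin{lemma}[Rado \cite{rado}]
\label{lem:rado}
Given $N$ finite sets of vectors, one can choose a vector from each so that the chosen vectors are linearly independent if and only if, for every $k$, the union of any $k$ of the sets spans a space of dimension at least $k$.
\end{lemma}

\subsection{Graphs and partitions}

Let $\mathcal{G}$ be a digraph without loops on $\mathcal{V}=\{1,\ldots,N\}$. The set $\mathcal{N}_i$ consists of $i$ and of all nodes with a link to $i$. Agent $i$ \emph{sees} the nodes of $\mathcal{N}_i$.

Let $\pi=\{C_1,\ldots,C_Q\}$ be a partition of $\mathcal{V}$ into nonempty cells. Its characteristic matrix $\mathrm{P}\in\mathbb{R}^{N\times Q}$ has the indicator vectors of the cells as columns. For $I\subseteq\mathcal{V}$, let $\mathcal{H}_I$ be the undirected graph on $\mathcal{V}$ in which two nodes are adjacent when they lie in the same cell and some agent of $I$ sees both. Define
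\begin{align*}
r(I)&=N-\text{number of components of }\mathcal{H}_I,\\
q(I)&=\text{number of cells meeting }\textstyle\bigcup_{i\in I}\mathcal{N}_i .
\end{align*}
Thus $r(I)$ is the dimension of the span of the vectors $e_j-e_l$ over the edges $\{j,l\}$ of $\mathcal{H}_I$.

\begin{defn}
The digraph $\mathcal{G}$ \emph{supports} $\pi$ if
\begin{equation}
\label{eq:hall}
r(I)+q(I)\ge |I|\qquad\text{for all } I\subseteq\mathcal{V}.
\end{equation}
\end{defn}

\begin{defn}
A \emph{task} is either a pair of nodes of the same cell or a single node. An \emph{assignment} gives each agent one task whose nodes it sees, so that the pairs are distinct and form a spanning tree of each cell, and exactly one single node is assigned from each cell.
\end{defn}

The edges of these trees need not be links of $\mathcal{G}$, and an agent need not belong to the cell of its task.

\begin{lemma}
\label{lem:assignment}
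$\mathcal{G}$ supports $\pi$ if and only if an assignment exists.
\end{lemma}

\emph{Proof:} Represent a pair $\{j,l\}$ by $(e_j-e_l,0)\in\mathbb{R}^N\times\mathbb{R}^Q$, and a single node of $C_h$ by $(0,e_h)$. An independent family contains at most $|C_h|-1$ pairs and one single node from each cell $C_h$. Hence $N$ tasks are independent exactly when they consist of a spanning tree and one single node for each cell. The tasks available to the agents of $I$ span a space of dimension $r(I)+q(I)$, and Lemma~\ref{lem:rado} applies. $\square$

\section{Problem formulation}
\label{sec:problem}

\subsection{Problem 1. Multi-consensus on a given network.}

\emph{Model.} The agents obey
\begin{equation}
\label{eq:agents}
\dot{\mathbf{x}}_i=\mathrm{A}\mathbf{x}_i+\mathrm{B}u_i,\qquad \mathbf{x}_i\in\mathbb{R}^n,\quad u_i\in\mathbb{R}.
\end{equation}
Throughout, $(\mathrm{A},\mathrm{B})$ is controllable and $\mathrm{A}$ is not Hurwitz. We use the controllable canonical form, so that $\mathrm{B}=e_n$, $\mathbf{x}_i=[y_i,\dot y_i,\ldots,y_i^{(n-1)}]^T$ and $\chi(\partial)y_i=u_i$. Here $\partial=d/dt$ and $\chi$ is the characteristic polynomial of $\mathrm{A}$. The two models of \cite{gf} correspond to $\chi(s)=s$ and $\chi(s)=s^2-bs-a$.

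A \emph{distributed controller} on $\mathcal{G}$ has the form
\begin{equation}
\label{eq:controllers}
\begin{aligned}
\dot\xi_i&=\mathrm{F}_i\xi_i+\textstyle\sum_{j\in\mathcal{N}_i}\mathrm{G}_{ij}\mathbf{x}_j,\\
u_i&=\mathrm{H}_i\xi_i+\textstyle\sum_{j\in\mathcal{N}_i}\mathrm{K}_{ij}\mathbf{x}_j,
\end{aligned}
\end{equation}
with arbitrary constant real matrices and $\xi_i$ of any finite dimension. It is \emph{proportional} if there are no states $\xi_i$. Any Laplacian coupling along the links of $\mathcal{G}$ is included in $u_i$, and links may be left unused.

\begin{defn}
\label{def:mc}
The closed loop reaches \emph{independent multi-consensus} on $\pi$ if the following hold.

(a) For every initial state of the agents and controllers, there are solutions $\mathbf{z}_1,\ldots,\mathbf{z}_Q$ of $\dot{\mathbf{z}}=\mathrm{A}\mathbf{z}$ such that
\begin{equation}
\label{eq:mc}
\lim_{t\to\infty}\|\mathbf{x}_i(t)-\mathbf{z}_h(t)\|=0\quad\text{for all } h \text{ and } i\in C_h .
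\end{equation}

(b) For every choice of solutions $\mathbf{z}_1,\ldots,\mathbf{z}_Q$ of $\dot{\mathbf{z}}=\mathrm{A}\mathbf{z}$, some initial state yields (\ref{eq:mc}).
\end{defn}

\emph{Problem.} Given $\mathcal{G}$ and $\pi$, decide whether some controller (\ref{eq:controllers}) produces independent multi-consensus on $\pi$, and if so construct one.

\begin{remark}
For single integrators, the definition says that all agent states converge and that the possible limits are exactly the vectors constant on the cells. Condition (b) excludes merging: the initial states for which two cells approach each other lie in a proper subspace.
\end{remark}

\subsection{Problem 2. Reconfigurable networks.}

\begin{defn}
A digraph is \emph{$Q$-reconfigurable} if Problem~1 is solvable on it for every partition into at most $Q$ cells. The controller may depend on the partition.
\end{defn}

\emph{Problem.} Determine, up to absolute constant factors, the least number $\ell(N,Q)$ of links in a $Q$-reconfigurable digraph on $N$ nodes.

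\section{Control of multi-consensus on a given network}
\label{sec:given}

\subsection{Controller design}

We first show that no controller of the form (\ref{eq:controllers}), whatever its order, can do without condition (\ref{eq:hall}).

\begin{lemma}
\label{lem:necessity}
If a controller (\ref{eq:controllers}) produces independent multi-consensus on $\pi$, then $\mathcal{G}$ supports $\pi$.
\end{lemma}

\emph{Proof:} Unobservable controller states do not affect the agents, so we may assume that each $(\mathrm{F}_i,\mathrm{H}_i)$ is observable. Let $f_i(s)=\det(s\mathrm{I}-\mathrm{F}_i)$, with $f_i=1$ if there is no state. Applying $\mathrm{H}_i\,\mathrm{adj}(\partial\mathrm{I}-\mathrm{F}_i)$ to the first equation of (\ref{eq:controllers}) gives
\begin{equation}
\label{eq:io}
f_i(\partial)u_i=\textstyle\sum_{j\in\mathcal{N}_i}g_{ij}(\partial)y_j
\end{equation}
for some polynomials $g_{ij}$. For fixed smooth $y_j$, observability shows that the controller outputs form an affine space of dimension $\deg f_i$ as $\xi_i(0)$ varies. They are therefore all the solutions $u_i$ of (\ref{eq:io}). Substituting $u_i=\chi(\partial)y_i$, we find that the closed-loop trajectories $y=[y_1,\ldots,y_N]^T$ are exactly the smooth solutions of
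\begin{equation}
\label{eq:R}
\mathrm{R}(\partial)y=0,
\end{equation}
where $\mathrm{R}(s)$ is an $N\times N$ polynomial matrix with $\mathrm{R}_{ij}=0$ for $j\notin\mathcal{N}_i$.

Let $\lambda$ be a root of $\chi$ with $\mathrm{Re}\,\lambda\ge0$, and let $m$ be its multiplicity. Conditions (a) and (b) extend to complex solutions by linearity. Every solution of (\ref{eq:R}) is a finite sum of terms $\phi(t)e^{\mu t}$, with polynomial $\phi$ and distinct $\mu$, and each term is itself a solution. A sum of this form tends to zero only if all its exponents have negative real part. Comparing the terms with exponent $\lambda$ in (\ref{eq:mc}), we obtain from (a) and (b) that
\begin{equation}
\label{eq:modes}
\begin{gathered}
\phi(t)e^{\lambda t}\text{ solves (\ref{eq:R}) if and only if}\\
\phi(t)=\mathrm{P}c(t)\text{ with }\deg c<m.
\end{gathered}
\end{equation}

By the ``if'' part, $\mathrm{R}(s)\mathrm{P}$ and its first $m-1$ derivatives vanish at $\lambda$. Hence $\mathrm{R}(s)\mathrm{P}=(s-\lambda)^m\mathrm{S}(s)$ for an $N\times Q$ polynomial matrix $\mathrm{S}$. For constant vectors $v$ and $c$ this gives
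\[
\mathrm{R}(\partial)\Big[\Big(v+\frac{t^m}{m!}\mathrm{P}c\Big)e^{\lambda t}\Big]=\big(\mathrm{R}(\lambda)v+\mathrm{S}(\lambda)c\big)e^{\lambda t}.
\]
By the ``only if'' part of (\ref{eq:modes}), the right side vanishes only when $c=0$ and $v\in\mathrm{im}\,\mathrm{P}$. The $N\times(N+Q)$ matrix $[\mathrm{R}(\lambda)\;\;\mathrm{S}(\lambda)]$ thus has a kernel of dimension at most $Q$, so its rows are linearly independent.

Consider the rows indexed by $I$. Row $i$ of $\mathrm{R}(\lambda)$ is supported in $\mathcal{N}_i$, and it sums to zero on each cell because $\mathrm{R}(\lambda)\mathrm{P}=0$. It is thus a combination of vectors $e_j-e_l$ with $j,l\in\mathcal{N}_i$ in the same cell, and these rows of $\mathrm{R}(\lambda)$ have rank at most $r(I)$. Also $\mathrm{S}_{ih}=0$ when $\mathcal{N}_i\cap C_h=\emptyset$, so these rows of $\mathrm{S}(\lambda)$ have rank at most $q(I)$. Therefore $|I|\le r(I)+q(I)$. $\square$

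For the converse, the difficulty is that the agent who measures a disagreement may be unable to act on it. We overcome this with a fast loop in which the agents jointly solve for their inputs, each inferring the inputs of its neighbors from their motion.

\begin{theorem}
\label{th:char}
Let $(\mathrm{A},\mathrm{B})$ be a controllable single-input pair with $\mathrm{A}$ not Hurwitz. A controller (\ref{eq:controllers}) producing independent multi-consensus on $\pi$ exists if and only if $\mathcal{G}$ supports $\pi$. In that case there is one in which each agent has a single controller state and uses only the relative states of at most two in-neighbors.
\end{theorem}

\emph{Proof:} Necessity is Lemma~\ref{lem:necessity}. For sufficiency, take an assignment from Lemma~\ref{lem:assignment}. Let $\mathrm{M}$ be the $N\times N$ matrix whose row $i$ is $(e_j-e_l)^T$ if agent $i$ has the pair $\{j,l\}$, and $e_j^T$ if it has the single node $j$. A vector in $\ker\mathrm{M}$ is constant on each cell and vanishes at a node of each cell, so $\mathrm{M}$ is invertible.

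Let $\mathrm{E}$ have as columns the vectors $e_i$ of the $N-Q$ agents that hold pairs. Put $\mathrm{W}_0=\mathrm{E}^T\mathrm{M}$ and $\mathrm{W}=\mathrm{E}\mathrm{W}_0$. Thus $\mathrm{W}$ is $\mathrm{M}$ with the rows of the single nodes set to zero, and
\[
\ker\mathrm{W}_0=\mathrm{im}\,\mathrm{P},\qquad \mathrm{W}_0\mathrm{M}^{-1}\mathrm{E}=\mathrm{I}.
\]
Choose a row vector $\mathrm{K}$ such that $\mathrm{A}-\mathrm{BK}$ is Hurwitz, and let $\mathrm{M}_\delta=\mathrm{M}+\delta\mathrm{I}$. The leading principal minors of $\mathrm{M}_\delta$ are monic polynomials in $\delta$, so they are nonzero for all small $\delta>0$. As $\delta\to0$, the matrix
\begin{equation}
\label{eq:slow}
\mathrm{I}\otimes\mathrm{A}-(\mathrm{W}_0\mathrm{M}_\delta^{-1}\mathrm{E})\otimes\mathrm{BK}
\end{equation}
tends to $\mathrm{I}\otimes(\mathrm{A}-\mathrm{BK})$. Fix $\delta\in(0,1)$ so small that the minors are nonzero and (\ref{eq:slow}) is Hurwitz. By Lemma~\ref{lem:ff}, choose $\mathrm{D}=\mathrm{diag}\{d_1,\ldots,d_N\}$ with $-\mathrm{D}\mathrm{M}_\delta$ Hurwitz.

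With $\sigma_i=\delta+\sum_j\mathrm{M}_{ij}$, define the controller of agent $i$ by
\begin{equation}
\label{eq:design}
\begin{aligned}
\varepsilon u_i&=\xi_i-d_i\textstyle\sum_j\mathrm{M}_{ij}\mathrm{B}^T(\mathbf{x}_j-\mathbf{x}_i),\\
\dot\xi_i&=d_i\textstyle\sum_j(\mathrm{M}_{ij}\mathrm{B}^T\mathrm{A}-\mathrm{W}_{ij}\mathrm{K})(\mathbf{x}_j-\mathbf{x}_i)\\
&\quad-d_i\sigma_iu_i.
\end{aligned}
\end{equation}
It has the required structure. Let $\mathbf{X}$ and $\mathbf{u}$ be the stacked states and inputs. The first equation allows us to use $(\mathbf{X},\mathbf{u})$ as the closed-loop state. Differentiating it, and using $\mathrm{B}^T\mathrm{B}=1$ and $\mathrm{W}\mathbf{1}=0$, we get
\[
\varepsilon\dot u_i=-d_i\Big(\delta u_i+\sum_j\mathrm{M}_{ij}u_j+\sum_j\mathrm{W}_{ij}\mathrm{K}\mathbf{x}_j\Big).
\]
In terms of the disagreement $\mathbf{e}=(\mathrm{W}_0\otimes\mathrm{I})\mathbf{X}$,
\begin{equation}
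\label{eq:closed}
\begin{aligned}
\dot{\mathbf{e}}&=(\mathrm{I}\otimes\mathrm{A})\mathbf{e}+(\mathrm{W}_0\otimes\mathrm{B})\mathbf{u},\\
\varepsilon\dot{\mathbf{u}}&=-(\mathrm{DE}\otimes\mathrm{K})\mathbf{e}-\mathrm{D}\mathrm{M}_\delta\mathbf{u}.
\end{aligned}
\end{equation}
The reduced matrix of this system is (\ref{eq:slow}). By Lemma~\ref{lem:sp}, the system is exponentially stable for small $\varepsilon>0$.

Each $u_i$ is then a sum of polynomials times decaying exponentials. Equation (\ref{eq:agents}) has a particular solution of the same kind, so $\mathbf{x}_i$ approaches a solution of $\dot{\mathbf{z}}=\mathrm{A}\mathbf{z}$. Since $\mathbf{e}\to0$, one such solution serves a whole cell, which proves (a). If $\mathbf{x}_i(0)=\mathbf{z}_h(0)$ for $i\in C_h$ and $\mathbf{u}(0)=0$, then $\mathbf{e}$ and $\mathbf{u}$ remain zero, which proves (b). $\square$

In particular, $\ell(N,Q)$ does not depend on $(\mathrm{A},\mathrm{B})$.

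\begin{remark}
For single integrators, suppose that each agent initializes $\xi_i$ so that $u_i(0)=0$. If agent $i$ holds the single node $j$, then $\varepsilon u_i+d_i(\delta x_i+x_j)$ is conserved, so $\delta x_i+x_j$ returns to its initial value. These $Q$ equations show that the limit of the cell of $j$ differs from $x_j(0)$ by at most $2\delta\|\mathbf{X}(0)\|_\infty/(1-\delta)$. The influence of the other cells on the limit can thus be made arbitrarily small.
\end{remark}

\begin{corollary}
\label{cor:cost}
Given $\mathcal{G}$, $\pi$ and nonnegative rational costs for the missing links, a cheapest set of links whose addition makes Problem~1 solvable can be found in polynomial time. In particular, (\ref{eq:hall}) can be tested in polynomial time.
\end{corollary}

\emph{Proof:} Consider the $O(N^3)$ couples formed by an agent and an arbitrary task. Charge each couple the cost of the links that the agent lacks in order to see its task. Links entering different agents are different, so these charges add. The assignments of the complete digraph are the common independent sets of size $N$ of two matroids: the partition matroid allowing one couple per agent, and the linear matroid of the task vectors in Lemma~\ref{lem:assignment}. Weighted matroid intersection finds a cheapest one in polynomial time \cite[Ch.~41]{schrijver}. $\square$

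\subsection{Examples}

\emph{Example 1.} Take an undirected path and let the two cells be the odd and the even nodes, so that neither contains a link. Give each interior agent the pair of its neighbors, and give the two end agents single nodes of different cells. This is an assignment. For four single integrators, a simple controller is
\begin{gather*}
u_1=\xi+x_1-x_2,\qquad \dot\xi=-2u_1,\\
u_2=x_1-x_3,\qquad u_3=x_2-x_4,\qquad u_4=0 .
\end{gather*}
The variables $(x_1-x_3,\,x_2-x_4,\,u_1)$ obey a linear system with characteristic polynomial $s^3+s^2+2s+1$, which is Hurwitz. Every state $(c_1,c_2,c_1,c_2)$ with $\xi=c_2-c_1$ is an equilibrium.

\emph{Example 2.} Take an undirected star with three leaves, with the center as one cell and the leaves as the other. The center sees every disagreement. However, the set $I$ of leaves has $r(I)=0$ and $q(I)=2$, so no controller (\ref{eq:controllers}) solves Problem~1.

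\section{Reconfigurable networks}
\label{sec:networks}

By Theorem~\ref{th:char}, a digraph is $Q$-reconfigurable exactly when it supports every partition into at most $Q$ cells. We give two constructions, one for few clusters and one for many, and then show that the better of the two is always optimal up to a constant.

\subsection{Network design}

\begin{lemma}
\label{lem:tree}
For $2\le Q\le N$,
\[
\ell(N,Q)\le NQ\,\big(2+\lceil\log_2(N/Q)\rceil\big).
\]
\end{lemma}

\emph{Proof:} Split $\mathcal{V}$ into $b=\lfloor N/Q\rfloor$ blocks, each of size between $Q$ and $2Q$. Make the blocks the leaves of a binary tree of depth $\lceil\log_2b\rceil$ with $b-1$ internal vertices. Identify each vertex of the tree with the union of the blocks below it. Attach $|Y|-Q$ agents to each leaf $Y$, attach $Q$ agents to each internal vertex, and keep $Q$ agents in reserve. This uses exactly $N$ agents, chosen arbitrarily. An agent attached to $Y$ receives links from all other nodes of $Y$, and a reserve agent from all other nodes. Every node has at most $Q(2+\lceil\log_2b\rceil)$ outgoing links.

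Let $\pi$ have $Q'\le Q$ cells. We build an assignment from the leaves upward. After a vertex $Y$ is processed, the pairs assigned at and below it will form a forest on $Y$ with exactly $Q$ components, each inside a cell.

Whenever a forest of this kind has more than $Q$ components, two of them lie in the same cell. An agent that sees all of $Y$ can then take a pair joining them. At a leaf we start from $|Y|$ components and have $|Y|-Q$ agents. At an internal vertex we start from $2Q$ components and have $Q$ agents. In both cases every attached agent gets a pair and $Q$ components remain. After the root, $Q-Q'$ reserve agents complete the spanning trees, and the other $Q'$ take one node from each cell. $\square$

\begin{lemma}
\label{lem:random}
If $N\ge2$ and $2500\log N\le Q\le N$, then
\[
\ell(N,Q)\le 200\,N\sqrt{Q\log N}\,\log(2N/Q).
\]
\end{lemma}

\emph{Proof:} Let $\Delta=50\sqrt{Q\log N}$, so that $2500\log N\le\Delta\le Q$. For all $i,j\in\mathcal{V}$ independently, put $j$ in a set $S_i$ with probability
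\[
\frac{\Delta}{Q+\min\{i,j\}},
\]
and let $\mathcal{N}_i=S_i\cup\{i\}$. The mean of $\sum_i|S_i|$ is at most $2N\Delta\sum_{i=1}^N(Q+i)^{-1}\le2N\Delta\log(2N/Q)$. The stated bound on the number of links therefore holds with probability at least $1/2$.

It remains to show that, with probability greater than $1/2$, (\ref{eq:hall}) holds for all partitions into at most $Q$ cells. In the rest of this proof we let agent $i$ see only $S_i$, which can only decrease $r$ and $q$.

\emph{Step 1: a violation has a short witness.} A \emph{pattern} is a family of disjoint node sets $Z,Y_1,\ldots,Y_g$ with all $|Y_h|\ge2$. Its \emph{weight} is $|Z|+\sum_h(|Y_h|-1)$. An agent \emph{misses} the pattern if it sees no node of $Z$ and at most one node of each $Y_h$. A pattern of weight $w$ is described by $w$ ordered pairs, namely $(j,j)$ for $j\in Z$, and $(\min Y_h,j)$ for the other nodes $j$ of each $Y_h$. So there are at most $N^{2w}$ such patterns.

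Suppose that a set $I$ of size $k$ violates (\ref{eq:hall}) for some partition, and let $U\subseteq\mathcal{V}$ have $|U|\ge k$. Let $Z$ be the set of nodes of $U$ seen by no agent of $I$. From $U\setminus Z$, keep one node in each component of $\mathcal{H}_I$ that meets it. This discards at most $r(I)$ nodes. Group the remaining nodes by cell, which gives at most $q(I)\le\min\{Q,k-1\}$ sets, and drop the singletons. All agents of $I$ miss the resulting pattern, and its weight is at least
\[
|U|-r(I)-q(I)\ge|U|-k+1 .
\]
Deleting nodes one at a time, and dropping singletons, we can make the weight exactly $|U|-k+1$.

\emph{Step 2: the probability of a miss.} Fix a pattern of weight $w$ with at most $\gamma$ nonempty sets, and put $a_h=|Y_h|-1$. Suppose that an agent sees each node of the pattern with probability at least $p$. Then it misses the pattern with probability at most
\[
(1-p)^{|Z|}\prod_h(1-p)^{a_h}(1+pa_h)\le e^{-\varphi(p|Z|)-\sum_h\varphi(pa_h)},
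\]
where $\varphi(x)=x-\log(1+x)$. The function $\varphi$ is convex, $\varphi(0)=0$, and $\varphi(x)\ge x^2/(2+2x)$ for $x\ge0$. The probability is thus at most
\begin{equation}
\label{eq:miss}
e^{-\gamma\varphi(pw/\gamma)}\le\exp\Big(-\frac{(pw)^2}{2(\gamma+pw)}\Big).
\end{equation}
These events are independent for different agents.

\emph{Step 3: sets with $k\ge N/2$.} Take $U=\mathcal{V}$, $w=N-k+1$ and $\gamma=2\min\{w,Q\}$. Let $m=\lceil(w+Q)/4\rceil\le k$. The $m$ smallest members of $I$ are at most $w-1+m$, so for them we may take $p=\Delta/(2(w+Q))$. Then
\[
\gamma+pw\le3\min\{w,Q\}\le\frac{6wQ}{w+Q}.
\]
By (\ref{eq:miss}), they all miss a fixed pattern with probability at most $\exp(-\Delta^2w/(192Q))\le N^{-13w}$. There are at most $N^{w-1}$ sets $I$ and $N^{2w}$ patterns. Hence a violation of size $k$ has probability at most $N^{-3}$.

\emph{Step 4: sets with $\Delta/8\le k<N/2$.} Take $w=\lceil(k+Q)/4\rceil$, $U=\{1,\ldots,k+w-1\}\subseteq\mathcal{V}$ and $\gamma=2\min\{k,Q\}$. On $U$ we may take $p=\Delta/(2(k+Q))$ for every agent, so $pw\ge\Delta/8$. The bound (\ref{eq:miss}) decreases with $pw$, and $\Delta/8\le\min\{k,Q\}$. Thus all $k$ agents miss a fixed pattern with probability at most
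\[
\exp\Big(-\frac{k\Delta^2}{384\min\{k,Q\}}\Big)\le N^{-6\max\{k,Q\}}.
\]
There are at most $N^{k+2w}\le N^{3\max\{k,Q\}}$ choices of $I$ and the pattern. Again a violation of size $k$ has probability at most $N^{-3}$.

\emph{Step 5: sets with $1\le k<\Delta/8$.} For $i\in I$ we have $r(I)+q(I)\ge r(\{i\})+q(\{i\})=|S_i|$. The first $Q$ nodes alone contribute at least $\Delta/2$ to the mean of $|S_i|$. By the Chernoff bound, $|S_i|<\Delta/4$ has probability at most $e^{-\Delta/16}\le N^{-3}$.

Summing over $k$ in Steps 3 and 4, and over $i$ in Step 5, the probability of any violation is at most $2N^{-2}<1/2$. $\square$

\subsection{Lower bound and main result}

The lower bound uses the following consequence of (\ref{eq:hall}).

\begin{lemma}
\label{lem:detect}
Let $\mathcal{G}$ be $Q$-reconfigurable, and let $Y_1,\ldots,Y_{Q-1}$ be disjoint nonempty node sets. Then at least $\sum_h(|Y_h|-1)$ agents see two nodes lying in the same set $Y_h$.
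\end{lemma}

\emph{Proof:} Take the sets $Y_h$ as cells, together with the set $Y_0$ of remaining nodes if it is nonempty. Let $I$ consist of the agents that see at most one node in each of $Y_1,\ldots,Y_{Q-1}$. All edges of $\mathcal{H}_I$ lie in $Y_0$, so
\[
|I|\le r(I)+q(I)\le|Y_0|+Q-1=N-\sum_{h\ge1}(|Y_h|-1).
\]
The claim follows by taking complements. $\square$

We apply this at each cluster size separately. The next lemma measures the resources needed at size $s$. If they are lacking, we can hide many clusters from all but a small random set of agents.

\begin{lemma}
\label{lem:scale}
Let $\eta=1/2000$. There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$ and $2\le Q\le N/36$, let $\mathcal{G}$ be $Q$-reconfigurable, and put
\[
\Lambda=\min\{Q,\log N\},\qquad \theta_i=\frac{|\mathcal{N}_i|}{N}\sqrt{\frac{Q}{\Lambda}}.
\]
Then, for every even integer $s$ with $4\le s\le\sqrt{N/Q}$,
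\begin{equation}
\label{eq:scale}
\sum_{i=1}^N\min\{1,(s\theta_i)^{3/2}\}\ge\eta sQ .
\end{equation}
\end{lemma}

\emph{Proof:} Put $p_i=|\mathcal{N}_i|/N$ and $\rho_i=\min\{1,(s\theta_i)^{3/2}\}>0$, and suppose that $\sum_i\rho_i<\eta sQ$. All estimates below are uniform in $s$, $Q$ and $\mathcal{G}$.

Form a random set $T$ by including each agent $i$ independently with probability $\rho_i$. Call a node set \emph{hidden} if every agent that sees two of its nodes belongs to $T$. A set is hidden exactly when all its pairs are. Let $\mathcal{E}$ be the event that there are $Q-1$ disjoint hidden sets of size $s/2$. By Lemma~\ref{lem:detect}, $\mathcal{E}$ implies $|T|\ge(Q-1)(s/2-1)\ge sQ/8$. Since $\mathbb{E}\,e^{2|T|}\le\exp((e^2-1)\eta sQ)$, Markov's inequality gives
\begin{equation}
\label{eq:E}
\Pr(\mathcal{E})\le e^{-sQ/8}.
\end{equation}

A pair $\{j,l\}$ is hidden with probability $e^{-\omega(j,l)}$, where
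\[
\omega(j,l)=\sum_{i:\;j,l\in\mathcal{N}_i}\log(1/\rho_i).
\]
A uniformly random pair lies in $\mathcal{N}_i$ with probability at most $p_i^2$. When $\rho_i<1$, we have $p_i^2=\Lambda\rho_i^{4/3}/(s^2Q)$. Also $\rho^{1/3}\log(1/\rho)\le3/e<2$ on $(0,1]$. The average $\bar\omega$ of $\omega$ over all pairs therefore satisfies
\begin{equation}
\label{eq:omega}
\bar\omega\le\frac{2\Lambda}{s^2Q}\sum_i\rho_i\le\frac{2\eta\Lambda}{s}.
\end{equation}
We show that (\ref{eq:E}) and (\ref{eq:omega}) are incompatible.

\emph{Case 1: $Q\le N^{0.9}$.} Let $Y$ be a uniformly random set of $s$ nodes, independent of $T$. Given $Y$, the probability that it is hidden is at least $\exp(-\sum_{\{j,l\}\subseteq Y}\omega(j,l))$. By Jensen's inequality and (\ref{eq:omega}),
\[
\Pr(Y\text{ is hidden})\ge e^{-\binom{s}{2}\bar\omega}\ge e^{-\eta s\Lambda}.
\]
Now fix $T$ for which $\mathcal{E}$ fails, and let $U$ be the union of a maximal family of disjoint hidden sets of size $s/2$. Then $|U|\le sQ\le\sqrt{NQ}\le N^{0.95}$. By maximality, every hidden set of size $s$ has at least $s/2$ nodes in $U$. For $Y$ this has probability at most $2^s(|U|/N)^{s/2}\le(2N^{-1/40})^s$. With (\ref{eq:E}) and $\Lambda\le Q$, we get
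\[
e^{-\eta s\Lambda}\le e^{-s\Lambda/8}+(2N^{-1/40})^s .
\]
Take $s$-th roots, using $(x+y)^{1/s}\le x^{1/s}+y^{1/s}$, and multiply by $e^{\eta\Lambda}\le N^\eta$. This gives
\[
1\le e^{-(1/8-\eta)\Lambda}+2N^{\eta-1/40}.
\]
As $\Lambda\ge2$, the first term is below $0.8$. This is a contradiction for large $N$.

\emph{Case 2: $Q>N^{0.9}$.} Now $\Lambda=\log N$ and $s\le N^{0.05}$. Let $g=\lceil N^{0.05}\rceil$. Call a set of $sg$ nodes a \emph{pool} if
\begin{enumerate}
\item[(i)] no agent with $\rho_i<1$ sees three of its nodes, and
\item[(ii)] the average of $\omega$ over its pairs is at most $8\eta\Lambda/s$.
\end{enumerate}
By (\ref{eq:omega}), a uniformly random set of $sg$ nodes fails (ii) with probability at most $1/4$. It fails (i) with probability at most
\[
\sum_{\rho_i<1}(sgp_i)^3=g^3\Big(\frac{\Lambda}{Q}\Big)^{3/2}\sum_{\rho_i<1}\rho_i^2\le\frac{g^3s\Lambda^{3/2}}{\sqrt Q}=o(1).
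\]
Cutting a random ordering of $\mathcal{V}$ into consecutive sets of size $sg$ shows that, for large $N$, there are at least $N/(2sg)$ disjoint pools. Fix them before drawing $T$.

Consider one pool. By (i), the events that its different pairs are hidden are mutually independent. Define the \emph{load} of a node $j$ as the sum of $\omega(j,l)$ over the other nodes $l$ of the pool. By (ii), the average load is at most $8\eta\Lambda g$, so we can select $sg/2$ nodes with load at most $16\eta\Lambda g$.

Place the selected nodes, one at a time, into $g$ bins of capacity $s/2$. A node $j$ goes into the first bin that is not full and all of whose members form hidden pairs with $j$. If there is no such bin, the process fails. It stops successfully once at least $g/2$ bins are full. In the absence of failure this must happen, since the selected nodes would fill all the bins.

When $j$ is considered, more than $g/2$ bins are not full. By the load bound, at most $g/4$ bins have a sum of $\omega(j,l)$ over their members exceeding $64\eta\Lambda$. So at least $g/4$ bins can each accept $j$ with probability at least $N^{-64\eta}$. The pairs between $j$ and earlier nodes have not been examined before, and different bins involve different pairs. Conditionally on the past, the probability of failure at $j$ is therefore at most
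\[
\exp(-gN^{-64\eta}/4)\le\exp(-N^{0.018}/4).
\]
At most $N$ nodes are considered in all pools together, so with probability $1-o(1)$ there is no failure. We then have at least $N/(4s)$ disjoint hidden sets of size $s/2$. Since $sQ\le\sqrt{NQ}\le N/6$, this number exceeds $Q$. Thus $\Pr(\mathcal{E})=1-o(1)$, contradicting (\ref{eq:E}). $\square$

We can now solve Problem~2.

\begin{theorem}
\label{th:main}
Consider agents (\ref{eq:agents}), with $(\mathrm{A},\mathrm{B})$ controllable and $\mathrm{A}$ not Hurwitz, and controllers (\ref{eq:controllers}). There are absolute constants $c_1,c_2>0$ such that, for all $2\le Q\le N$,
\[
c_1\le\frac{\ell(N,Q)}{N\min\{Q,\sqrt{Q\log N}\}\,\log(2N/Q)}\le c_2 .
\]
\end{theorem}

\emph{Proof:} If $Q\ge2500\log N$, the upper bound is Lemma~\ref{lem:random}. Otherwise $Q\le50\min\{Q,\sqrt{Q\log N}\}$, and it follows from Lemma~\ref{lem:tree}.

For the lower bound, suppose first that $N$ is large and $Q\le N/36$. The number of powers of two in $[4,\sqrt{N/Q}]$ is $J=\lfloor\frac12\log_2(N/Q)\rfloor-1\ge1$, which is at least a constant multiple of $\log(2N/Q)$. For any $\theta>0$, splitting at $s=1/\theta$ and summing two geometric series gives
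\[
\sum_{s=4,8,16,\ldots}\frac{\min\{1,(s\theta)^{3/2}\}}{s}\le2\theta+\frac{\theta}{1-2^{-1/2}}\le6\theta .
\]
Divide (\ref{eq:scale}) by $s$ and sum over these $J$ values. We obtain $\eta JQ\le6\sum_i\theta_i$, that is,
\[
\sum_i|\mathcal{N}_i|\ge\frac{\eta}{6}\,NJ\sqrt{Q\Lambda}.
\]
Here $\sqrt{Q\Lambda}=\min\{Q,\sqrt{Q\log N}\}$. The number of links is $\sum_i|\mathcal{N}_i|-N$. The subtracted term is negligible, because $J\sqrt{Q\Lambda}\to\infty$ uniformly in $Q$.

For $Q>N/36$, use $\ell(N,Q)\ge\ell(N,\lfloor N/36\rfloor)$, which loses only a constant factor. The finitely many small values of $N$ are covered by reducing $c_1$, since the one-cell partition forces $\ell(N,Q)\ge1$. $\square$

\begin{remark}
The theorem also holds for undirected networks. Making every link bidirectional at most doubles their number and preserves (\ref{eq:hall}).
\end{remark}

\subsection{Example}

\emph{Example 3.} For $N=1024$ and $Q=4$, the construction of Lemma~\ref{lem:tree} has $256$ blocks of size $4$, no agents at the leaves, and $8$ levels of internal vertices. It has at most $9NQ=36\,864$ links and supports every partition into at most four cells. By Theorem~\ref{th:static} below, single integrators coupled by nonnegative weights would need at least $523\,776$ links.

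\section{Extension to proportional controllers}
\label{sec:proportional}

The controllers in \cite{gf} are proportional. Whether this restriction matters depends on the agents. A stable mode of a second-order agent can play the role of the controller state.

\begin{theorem}
\label{th:second}
Consider agents $\dot x_i=v_i$, $\dot v_i=ax_i+bv_i+u_i$, with $a>0$, or with $a=0$ and $b<0$. Proportional controllers with arbitrary real gains can produce independent multi-consensus on $\pi$ if and only if $\mathcal{G}$ supports $\pi$. Hence Corollary~\ref{cor:cost} and Theorem~\ref{th:main} hold for these agents with proportional controllers.
\end{theorem}

\emph{Proof:} Necessity is Lemma~\ref{lem:necessity}. For sufficiency, write $s^2-bs-a=(s+\alpha)(s-\lambda)$ with $\alpha>0$ and $\lambda\ge0$. The variables $w_i=v_i-\lambda x_i$ satisfy
\[
\dot x_i=\lambda x_i+w_i,\qquad\dot w_i=-\alpha w_i+u_i .
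\]
Carry out the design of Theorem~\ref{th:char} for the scalar agent $\mathrm{A}=\lambda$, $\mathrm{B}=1$, with $\mathrm{K}=\lambda+1$, and set
\[
u_i=\alpha w_i-\frac{d_i}{\varepsilon}\Big(\delta w_i+\sum_j\big(\mathrm{M}_{ij}w_j+\mathrm{W}_{ij}\mathrm{K}x_j\big)\Big).
\]
This is a proportional controller on $\mathcal{G}$, and (\ref{eq:closed}) holds with the $w_i$ in place of the inputs. So, for $i\in C_h$, the state $(x_i,v_i)$ approaches $c_he^{\lambda t}(1,\lambda)$, and all values of $c_1,\ldots,c_Q$ occur. Every free trajectory of an agent differs from one of this form by a multiple of $e^{-\alpha t}$. This gives (a) and (b). $\square$

The theorem covers the values $a=1$, $b=0.8$ used in the examples of \cite{gf}. Single integrators behave differently.

\begin{theorem}
\label{th:static}
Consider $N\ge3$ single integrators.

(i) If proportional controllers with arbitrary real gains can produce independent multi-consensus on every partition into at most $Q$ cells, then $\mathcal{G}$ has at least $N\min\{Q,N-1\}/2$ links.

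(ii) Suppose that for every partition into two cells there is a Laplacian protocol, with nonnegative weights on $\mathcal{G}$, for which each cell always reaches agreement and the two limits differ for some initial state. Then $\mathcal{G}$ has at least $N(N-1)/2$ links.
\end{theorem}

\emph{Proof:} (i) Suppose that a node $j$ is adjacent, in either direction, to fewer than $\min\{Q,N-1\}$ nodes. Make each of these a singleton cell, and put the remaining nodes in one cell $C$. Then $j\in C$, $|C|\ge2$, and there are at most $Q$ cells. Write the closed loop as $\dot x=-\mathrm{W}x$. Condition (b) gives $\mathrm{WP}=0$. Since $j$ sees no other node of $C$, we have $\mathrm{W}_{jj}=0$. Thus $\mathrm{W}e_j$ is supported on singleton cells, and $\mathrm{W}^2e_j=0$. The trajectory $e_j-t\mathrm{W}e_j$ never reaches agreement on $C$, a contradiction. Summing the degrees gives the bound.

(ii) Take the cells $\{j,l\}$ and $\mathcal{V}\setminus\{j,l\}$. The kernel of the Laplacian contains $\mathbf{1}$ and a limit with two different values, so it contains the indicator of $\{j,l\}$. As the weights are nonnegative, all weights between the two cells vanish. Nodes $j$ and $l$ can then agree from every initial state only if a link joins them. $\square$

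For single integrators and unrestricted partitions, one controller state per agent therefore lowers the number of links from order $N^2$ to order $N^{3/2}\sqrt{\log N}$. Further states bring no gain.

\section{Conclusions}
\label{sec:conclusions}

For identical controllable single-input linear agents with a non-decaying mode, condition (\ref{eq:hall}) describes exactly the partitions on which linear time-invariant distributed control can produce independent multi-consensus. A cluster need not be connected, because its disagreements can be measured by agents of other clusters. Each agent, however, can take responsibility for only one task.

This balance determines the cost of reconfiguration up to a constant factor. The number of links has order $NQ\log(2N/Q)$ for $Q\le\log N$, where an explicit hierarchical network attains it. For larger $Q$ it has order $N\sqrt{Q\log N}\log(2N/Q)$, attained by a random network.

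The results count links only. The gains are computed centrally and may be large, an individual controller may be unstable in isolation, and some agents have very large in-degree. We make no claim on convergence rates. The lower bounds do not cover time-varying or nonlinear controllers, or protocols that exchange additional variables. Three questions remain open: an explicit network matching Lemma~\ref{lem:random}, the number of links needed under bounds on gains and convergence time, and the counterpart of Theorem~\ref{th:char} for single integrators with proportional controllers.

\begin{thebibliography}{99}

\bibitem{ren} W. Ren and R. W. Beard, ``Consensus seeking in multiagent systems under dynamically changing interaction topologies,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~5, 2005.

\bibitem{gf} L. V. Gambuzza and M. Frasca, ``Distributed control of multi-consensus,'' arXiv:2102.09383, 2021.

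\bibitem{monaco} S. Monaco and L. Ricciardi Celsi, ``On multi-consensus and almost equitable graph partitions,'' \emph{Automatica}, vol.~103, 2019.

\bibitem{liuwong} Z. Liu and W. S. Wong, ``Group consensus of linear multi-agent systems under nonnegative directed graphs,'' arXiv:2102.02118, 2021.

\bibitem{ma} J.-M. Ma, H.-G. Lee, K. L. Moore, H.-S. Ahn, and K.-K. Oh, ``Topological clusters in multi-agent networks: Analysis and algorithm,'' arXiv:2305.09173, 2023.

\bibitem{yuwang} J. Yu and L. Wang, ``Group consensus in multi-agent systems with switching topologies and communication delays,'' \emph{Syst. Control Lett.}, vol.~59, no.~6, 2010.

\bibitem{xiacao} W. Xia and M. Cao, ``Clustering in diffusively coupled networks,'' \emph{Automatica}, vol.~47, no.~11, 2011.

\bibitem{qinyu} J. Qin and C. Yu, ``Cluster consensus control of generic linear multi-agent systems under directed topology with acyclic partition,'' \emph{Automatica}, vol.~49, no.~9, 2013.

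\bibitem{cihan} O. Cihan, ``Topology design for group consensus in directed multi-agent systems,'' \emph{Kybernetika}, vol.~56, no.~3, pp.~578--597, 2020.

\bibitem{sharf} M. Sharf and D. Zelazo, ``Cluster assignment in multi-agent systems: Sparsity bounds and fault tolerance,'' arXiv:2211.01316, 2022.

\bibitem{wangdavison} S.-H. Wang and E. J. Davison, ``On the stabilization of decentralized control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~18, no.~5, 1973.

\bibitem{roy} S. Roy, A. Saberi, and K. Herlugson, ``Formation and alignment of distributed sensing agents with double-integrator dynamics and actuator saturation,'' in \emph{Sensor Network Operations}. Wiley--IEEE Press, 2006.

\bibitem{lin} Z. Lin, L. Wang, Z. Chen, M. Fu, and Z. Han, ``Necessary and sufficient graphical conditions for affine formation control,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~10, 2016.

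\bibitem{fisher} M. E. Fisher and A. T. Fuller, ``On the stabilization of matrices and the convergence of linear iterative processes,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~54, 1958.

\bibitem{ballantine} C. S. Ballantine, ``Stabilization by a diagonal matrix,'' \emph{Proc. Amer. Math. Soc.}, vol.~25, 1970.

\bibitem{pippenger} N. Pippenger, ``Superconcentrators of depth 2,'' \emph{J. Comput. Syst. Sci.}, vol.~24, no.~1, 1982.

\bibitem{rt} J. Radhakrishnan and A. Ta-Shma, ``Bounds for dispersers, extractors, and depth-two superconcentrators,'' \emph{SIAM J. Discrete Math.}, vol.~13, no.~1, 2000.

\bibitem{kko} P. Kokotovi\'c, H. K. Khalil, and J. O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press, 1986.

\bibitem{rado} R. Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol.~13, 1942.

\bibitem{schrijver} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

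\end{thebibliography}

\end{document}
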